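# Distinct Counts for Many Datasets with Bounded Overlap: Optimal Samples Below the 1/ε² Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distinct counts over unions of $L$ datasets are usually supported by storing about $\varepsilon^{-2}$ registers per dataset. We show that this rate can be beaten when each item belongs to at most $r$ datasets, for a fixed $r\ge2$, and is presented once with all of its memberships. A weighted sample of $O(L\varepsilon^{-2+2/r})$ items then gives, for each fixed union, an unbiased estimate with relative standard error $\varepsilon$. The sample is computable in polynomial time, and its size has no logarithmic factors. For small $\varepsilon\ge L^{-r/2}$, no weighted sample is asymptotically smaller, and every data structure needs $\Omega(L\varepsilon^{-2+2/r})$ bits.

The upper bound holds for every counting rule that has a finite Mal'tsev embedding. As a result, we also determine the optimal sample size for estimating a fixed cut in a hypergraph of constant rank, and the weight of a fixed codeword in a sparsely generated binary code. The main tool is a structure theorem: a Boolean function on a hypergraph that is usually unaffected by erasing a random set of vertices has a short inclusion–exclusion formula.

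**KEYWORDS:** Distinct counting, coverage functions, hypergraph cuts, sparsification, discrepancy

## 1 INTRODUCTION

Reporting systems often keep one dataset per label, such as the users who saw each advertisement, and later count the distinct items in a union of labels. One HyperLogLog sketch [12] per label answers any such query with relative error $\varepsilon$, using $O(L\varepsilon^{-2})$ registers for $L$ labels.

Ting [24] observed that this is too expensive when $L$ is very large. His Count-HLL sketch shares registers among labels, at the price of noise from the labels outside the query. He found that items shared between labels are the main obstacle to removing that noise. This leaves a basic question open: how much must be stored to answer each union with small relative error, and how does the answer depend on the overlap?

We answer this question for tables in which each item has a bounded number of labels. The overlap determines the exponent of $\varepsilon$. The same method handles a much wider class of queries. Table 1 gives three cases.

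| An item is counted if it has | Usual name | Optimal sample size |
|---|---|---|
| a label in the query set $Q$ | union size | $\Theta(L\varepsilon^{-2+2/r})$ |
| labels both inside and outside $Q$ | hypergraph cut | $\Theta(L\varepsilon^{-2+1/\lfloor r/2\rfloor})$ |
| an odd number of labels in $Q$ | codeword weight | $\Theta(L\varepsilon^{-2+2/r})$ |

*Table 1: Items have at most $r$ labels, for a fixed $r\ge2$. The guarantee is for each fixed query. The lower bounds hold in the range of $\varepsilon$ given in Theorem 9.*

For example, cuts in hypergraphs of rank four or five need $\Theta(L\varepsilon^{-3/2})$ hyperedges. To our knowledge, no bound near-linear in $L$ and polynomially better than $\varepsilon^{-2}$ was known for cuts of rank at least four, or for unions and parities with $r\ge3$.

### 1.1 Related Work

Counting a stream with repeated items takes $\Omega(\varepsilon^{-2})$ bits even for one label [25]. Our assumption that each item is presented once therefore cannot simply be dropped. For unrestricted overlap, lower bounds are known for itemset frequency sketches [20] and for coverage sketches [9].

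The closest earlier work concerns graphs. Andoni et al. [2] showed that each fixed cut can be estimated from $\tilde O(L/\varepsilon)$ bits and that $\Omega(L/\varepsilon)$ bits are needed. They also showed that preserving all cuts at once takes $\Omega(L/\varepsilon^2)$ bits. The upper bound was extended to Laplacian quadratic forms [13] and realized by reweighted subgraphs [10]. These constructions use expander or short cycle decompositions and lose polylogarithmic factors.

Beyond graphs, sparsifiers with $\tilde O(L/\varepsilon^2)$ items are known for hypergraph cuts [7, 17], linear codes [15] and affine predicates [16]. Brakensiek and Guruswami [4] relate sparsifier size to non-redundancy for all predicates. These results preserve all queries at once. We ask for the weaker per-query guarantee that distinct counting sketches provide, and obtain a polynomial saving.

Several ingredients are borrowed:

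- Repeated halving by discrepancy is classical [6], and is used with Hilbert space features in [11]. We use the Gram–Schmidt walk [3].
- Peeling off bases goes back to Nagamochi and Ibaraki [21], and is used for codes in [16].
- Bounding information by a random subset of coordinates is the idea of Katz and Trevisan [14].
- Mal'tsev embeddings come from [19], and the signature argument from [5].
- Our structure theorem uses the robust sunflowers of Rossman [22], through a spread argument as in [1].
- The lower bound extends the tensor Hadamard encoding used for directed cuts in [8].

The new steps are the structure theorem (Lemma 4) and its combination with bases on random label sets (Lemmas 5 and 6).

### 1.2 Bounded Overlap Problem

A *table* has $N$ items. Item $e$ has a weight $w_e>0$ and a tuple $(\ell_1,\dots,\ell_r)$ of labels from a set $\mathcal L$ of size $L$. For distinct counting, all weights are one. A shorter tuple can be padded by repeating a label or by using a dummy label.

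A *rule* is a function $f:\Sigma^r\to[0,1]$ on a finite alphabet $\Sigma$. A *query* is a map $x:\mathcal L\to\Sigma$, and its answer is

$$F(x)=\sum_e w_ef_e(x),\qquad f_e(x)=f(x(\ell_1),\dots,x(\ell_r)).$$

When $f$ is OR and $x$ is the indicator of a label set, this covers the pointwise, aggregate and total queries of [24].

An *$\varepsilon$-sample* is a random subset of the items, with new weights, whose answers $\hat F$ satisfy

$$\mathbb E(\hat F(x)-F(x))^2\le\varepsilon^2F(x)^2\quad\text{for every fixed }x.$$

It is *unbiased* if $\mathbb E\hat F(x)=F(x)$ for every $x$.

A predicate $P:\Sigma^d\to\{0,1\}$ is *Mal'tsev* if there are a finite set $\Gamma\supseteq\Sigma$, an operation $\mu:\Gamma^3\to\Gamma$ and a nonempty relation $R\subseteq\Gamma^d$ such that:

- $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b\in\Gamma$;
- $R$ is closed under applying $\mu$ coordinatewise;
- for $a\in\Sigma^d$, we have $P(a)=0$ exactly when $a\in R$.

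The main example is a finite group $\Gamma$ with $\mu(a,b,c)=ab^{-1}c$, where $R$ is a coset of a subgroup of $\Gamma^d$. All three rules in Table 1 arise in this way with $\Gamma=\mathbb Z_2$.

Two parameters of a rule govern our bounds.

- Its *degree* is the least $d$ such that $f$ is a sum of real functions of at most $d$ positions each.
- It has *width at most $d$* if it is a real linear combination of Mal'tsev predicates, each reading at most $d$ positions and vanishing wherever $f$ vanishes.

Width gives the upper bound and degree gives the lower bound. A Mal'tsev rule has width at most $r$.

## 2 OVERVIEW

The sample is built by repeatedly discarding a quarter of the items. Each step first sets aside, or *freezes*, the items that are unsafe to discard. It then makes correlated random choices among the others.

### 2.1 Estimation overview

Suppose the contribution of each unfrozen item is an inner product between a short item vector and a query vector. We can then balance the discarded items against the retained ones. The resulting variance is bounded by the squared length of the query vector, however many items the query matches. Section 3 makes this precise.

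### 2.2 Construction overview

The item vector records which label combinations the item contains. The query vector holds the coefficients of an inclusion–exclusion formula. A union of $t$ labels has such a formula with $O(t^r)$ terms. A cut or parity query, however, can match few items while involving a great many labels.

We handle this by erasing each label with probability $p$. If the remaining labels usually still determine which items match, the query has a formula with $O(p^{-r})$ terms. Otherwise, a basis of only $O(pL)$ items, chosen without knowing the query, is likely to contain a match. We freeze many such bases. A query with few matches then either loses all of them or acquires a short formula.

### 2.3 Asymptotics and assumptions

The rule is fixed. Constants, including those in asymptotic notation, may depend on it. They do not depend on $L$, $N$, $\varepsilon$ or the weights. Queries are independent of the randomness in the sample. Running times count real arithmetic operations. A *$p$-random* set contains each element independently with probability $p$.

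## 3 ESTIMATION BY BALANCED HALVING

### 3.1 Factorizations

We say that a rule *factors with exponent $d$* if there are a constant $C$ and a randomized procedure with the following behavior. Given a table and an integer $s\ge1$, it runs in time polynomial in $N+L+s$. It freezes at most $CLs^{2-2/d}$ items and gives every other item a vector $v_e$ with $\|v_e\|\le1$. For each query $x$ there must be a vector $y_x$, which may depend on the procedure's randomness, such that

$$w_ef_e(x)=\langle v_e,y_x\rangle\ \text{ for all unfrozen }e,\qquad \mathbb E\|y_x\|^2\le C\,F(x)^2/s^2. \tag{1}$$

The vectors $y_x$ are used only in the analysis.

### 3.2 Bias and variance

**Lemma 1 (Gram–Schmidt walk [3]).** *Given vectors $u_i$ of norm at most one, a randomized polynomial-time algorithm outputs signs $\sigma_i$ such that $Y=\sum_i\sigma_iu_i$ satisfies $\mathbb E e^{\langle Y,y\rangle}\le e^{20\|y\|^2}$ for every $y$. In particular, $\mathbb E\langle Y,y\rangle=0$ and $\mathbb E\langle Y,y\rangle^2\le40\|y\|^2$.*

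**Theorem 2 (Samples from factorizations).** *Suppose a rule factors with exponent $d\ge2$, and let $0<\varepsilon\le1$. Then every table has an unbiased $\varepsilon$-sample of $O(L\varepsilon^{-2+2/d})$ items, computable in polynomial time.*

*Proof.* Assume $C\ge2$. Put $s_0=\lceil\sqrt{5120C}/\varepsilon\rceil$ and $B=4CLs_0^{2-2/d}\ge8$. While the current table has $m>B$ items, perform the following step.

Run the factorization with $s=\lfloor(m/(4CL))^{d/(2d-2)}\rfloor\ge s_0$. It freezes at most $m/4$ items, so we can form $\lceil m/4\rceil$ disjoint pairs $(e_i,e_i')$ of unfrozen items. Apply Lemma 1, with fresh randomness, to the vectors $u_i=(v_{e_i}-v_{e_i'})/2$. If $\sigma_i=1$, double the weight of $e_i$ and discard $e_i'$. Otherwise do the reverse.

By (1), the answer to $x$ changes by $2\langle Y,y_x\rangle$. Given the current table, this change has mean zero. Its second moment is at most $160C/s^2$ times the square of the current answer.

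The table size goes from $m$ to $\lfloor3m/4\rfloor$, so the sequence of values of $s$ is deterministic. The step that comes $k$ steps before the last has $m>(4/3)^kB$, and hence $s\ge\frac12s_0(4/3)^{k/2}$. Therefore $\sum s^{-2}\le16/s_0^2$, summing over all steps. The final answer is unbiased and

$$\mathbb E\hat F(x)^2\le F(x)^2\prod\left(1+\frac{160C}{s^2}\right)\le e^{\varepsilon^2/2}F(x)^2\le(1+\varepsilon^2)F(x)^2.\qquad\square$$

## 4 SKETCH CONSTRUCTION

We now factor a Mal'tsev predicate $P$ of arity $d$, with its associated $\Gamma$, $\mu$ and $R$.

Make one copy of the labels for each position, giving the vertex set $V=[d]\times\mathcal L$. An item defines an *edge* $\{(1,\ell_1),\dots,(d,\ell_d)\}$, which we also write as $e$. Several items may share an edge. A query assigns the value $x(\ell)$ to each vertex $(i,\ell)$. For an assignment $z\in\Gamma^V$, write $z_e\in\Gamma^d$ for its values on $e$. An item *matches* $x$ if $x_e\notin R$.

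### 4.1 Two labels per item

This case needs only leverage scores [23].

**Lemma 3.** *A Mal'tsev predicate of arity two factors with exponent two.*

*Proof.* If $(a,b),(a',b),(a',b')\in R$, applying $\mu$ gives $(a,b')\in R$. View $R$ as a bipartite graph on two copies of $\Gamma$. It follows that a pair lies in $R$ exactly when its two ends are in the same component.

A query thus partitions $V$ according to these components, and an item matches when its endpoints lie in different parts. Let $X=\frac12\sum_S\mathbf 1_S\mathbf 1_S^\top$, summed over the parts $S$. Let $b_e$ be the difference of the unit vectors at the two endpoints of $e$. Then $P_e(x)=b_e^\top Xb_e$.

Put $\Lambda=\sum_ew_eb_eb_e^\top$ and $a_e=\sqrt{w_e}(\Lambda^+)^{1/2}b_e$, where $\Lambda^+$ is the pseudoinverse. Then $\sum_e\|a_e\|^2=\operatorname{rank}\Lambda\le2L$. Freeze the items with $\|a_e\|^2>1/s$, of which there are at most $2Ls$.

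Under the Frobenius inner product, take $v_e=s\,a_ea_e^\top$ and $y_x=\Lambda^{1/2}X\Lambda^{1/2}/s$. Unfrozen items have $\|v_e\|\le1$. Since $b_e$ is in the range of $\Lambda$, we have $\langle v_e,y_x\rangle=w_eP_e(x)$. Since $y_x$ is positive semidefinite, $\|y_x\|\le\operatorname{tr}y_x=F(x)/s$. $\square$

### 4.2 Short inclusion–exclusion formulas

Let $A$ be a collection of items and $h$ a $\{0,1\}$-valued function on their edges. Define

$$\|h\|_A^2=\min\Big\{\sum_Tg(T)^2\ :\ h(e)=\sum_{T\subseteq e}g(T)\text{ for all }e\in A\Big\}.$$

This quantity cannot increase when items are removed. It is at most the number of items with $h(e)=1$, since we may take $g=h$ on the edges and $g=0$ elsewhere.

A set $U\subseteq V$ *detects* $h$ on $A$ if either of the following holds:

- some $e\in A$ has $e\subseteq U$ and $h(e)=1$;
- some $e,e'\in A$ have $e\setminus U=e'\setminus U$, $h(e)=1$ and $h(e')=0$.

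Every superset of a detecting set also detects. The next lemma is the structure theorem. It makes no algebraic assumption about $h$.

**Lemma 4 (Short formulas).** *Let $0<p\le1$. If a $p$-random subset of $V$ detects $h$ on $A$ with probability less than $1/2$, then $\|h\|_A^2\le C_d\,p^{-d}$, where $C_d$ depends only on $d$.*

*Proof.* We extend $h$ to certain subsets of edges, apply Möbius inversion, and show that few coefficients are nonzero.

*Extending $h$.* Put $q=p/d$ and $\delta=1/(4d)$. Let $W_j$ be a union of $j$ independent $q$-random sets, with $W_0=\emptyset$. For $j\le d$, the set $W_j$ can be coupled to lie inside a $p$-random set.

A *partial edge* is a set with at most one vertex in each position. For $b\in\{0,1\}$, call a partial edge $T$ *$b$-rich* if

$$\Pr\big[\exists e\in A:\ h(e)=b,\ T\subseteq e\subseteq T\cup W_{d-|T|}\big]\ge1-(d-|T|)\delta. \tag{2}$$

Every edge $e$ of $A$ is $h(e)$-rich. No $T$ is both $0$-rich and $1$-rich. If it were, both events in (2) would occur together with probability at least $1/2$, and $W_{d-|T|}$ would then detect $h$. We may therefore set $h(T)=b$ for each $b$-rich $T$.

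Let $g$ vanish on sets that are not rich. On rich sets, define it recursively by

$$h(T)=\sum_{T'\subseteq T}g(T'). \tag{3}$$

This $g$ represents $h$ on $A$. By induction on $|T|$, its values are bounded in terms of $d$. It remains to bound the size of its support.

*Finding a sunflower.* For a partial edge $S$ and a set of positions $J$, let $S_J$ be the part of $S$ in those positions. The *type* of $S$ records its set of positions $I$ and, for each $J\subseteq I$, whether $S_J$ is $0$-rich, $1$-rich or neither. There are at most $2^d3^{2^d}$ types.

Let $\mathcal F$ consist of the sets of one type on which $g\ne0$. Put $j=|I|$ and $\kappa=2^d/(\delta q)$. It suffices to prove that $|\mathcal F|\le\kappa^j$.

Suppose not. Write $\mathcal F_T=\{S\in\mathcal F:T\subseteq S\}$, and choose a largest $T$ with $|\mathcal F_T|>\kappa^{j-|T|}$. The empty set qualifies and no set of size $j$ does, so $k=j-|T|\ge1$. By maximality, every nonempty $Z$ disjoint from $T$ satisfies

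$$|\mathcal F_{T\cup Z}|\le\kappa^{-|Z|}|\mathcal F_T|.$$

Let $Y$ count the sets $S\in\mathcal F_T$ with $S\setminus T\subseteq W_1$. Then $\mathbb EY=|\mathcal F_T|q^k$, and

$$\operatorname{Var}Y\le\sum_{S\in\mathcal F_T}\ \sum_{\emptyset\ne Z\subseteq S\setminus T}|\mathcal F_{T\cup Z}|\,q^{2k-|Z|}\le\frac{2^d}{\kappa q}(\mathbb EY)^2=\delta(\mathbb EY)^2.$$

By Chebyshev's inequality, $\Pr[Y>0]\ge1-\delta$.

*Cancellation.* Fix $S\in\mathcal F_T$. We claim that whenever $S_J$ is $b$-rich, so is $T_J=S_J\cap T$. This is immediate if $T_J=S_J$, so assume $|T_J|<|J|$.

With probability at least $1-\delta$, some $S^*\in\mathcal F_T$ has $S^*\setminus T\subseteq W_1$. Then $T_J\subseteq S_J^*\subseteq T_J\cup W_1$. Moreover, $S^*_J$ is $b$-rich, because $S^*$ and $S$ have the same type. Apply (2) to $S_J^*$ using $d-|J|$ further independent $q$-random sets. With overall probability at least $1-(d-|J|+1)\delta$, some edge $e$ of $A$ satisfies

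$$h(e)=b,\qquad T_J\subseteq e\subseteq T_J\cup W_{d-|J|+1}.$$

Since $d-|J|+1\le d-|T_J|$, the claim follows.

We now show, by induction on size, that $g(S')=0$ whenever $S'\subseteq S$ and $S'\not\subseteq T$. This is clear if $S'$ is not rich. If it is rich, then $S'\cap T$ is rich with the same value. Equation (3) and the induction hypothesis give

$$h(S')=g(S')+\sum_{T'\subseteq S'\cap T}g(T')=g(S')+h(S'\cap T),$$

so $g(S')=0$. Taking $S'=S$ contradicts $S\in\mathcal F$. $\square$

### 4.3 Bases on a set of labels

Write $h_x$ for the indicator that an edge matches $x$. Write $A_{\ge\tau}$ for the items of $A$ with weight at least $\tau$.

**Lemma 5 (Bases).** *Given $A$ and $U\subseteq V$, one can compute in polynomial time a set $\operatorname{Basis}(A,U)\subseteq A$ of at most $2|\Gamma|^2|U|$ items with the following property. For every $x$ and $\tau$, if $U$ detects $h_x$ on $A_{\ge\tau}$, then the basis contains an item of weight at least $\tau$ that matches $x$.*

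*Proof.* A *test* is a pair $e,e'\in A$ with $e\setminus U=e'\setminus U$, where $e=e'$ is allowed. Its weight is $\min(w_e,w_{e'})$, and its solution set is

$$D_{e,e'}=\{z|_U:\ z\in\Gamma^V,\ z_e\in R,\ z_{e'}\in R\}.$$

This set is closed under $\mu$ and constrains at most $2d$ coordinates.

Start with $D=\Gamma^U$, and scan the tests in order of nonincreasing weight. If $D\not\subseteq D_{e,e'}$, keep the test and replace $D$ by $D\cap D_{e,e'}$. Output the items of the kept tests.

*Size.* The set $D$ is never empty. To see this, fix $c\in R$ and give the value $c_i$ to all vertices in position $i$.

Order $U$. Following [5], the *signature* of $D$ is the set of triples $(i,z_i,z_i')$ where $z,z'\in D$ agree before coordinate $i$. It has at most $|\Gamma|^2|U|$ elements, so it suffices to show that each kept test shrinks it.

Let $D'\subsetneq D$ be consecutive sets, and take $u\in D\setminus D'$. Choose $y\in D'$ sharing a longest prefix with $u$, and let $i$ be their first difference. Then $(i,y_i,u_i)$ is in the signature of $D$. If $z,z'\in D'$ witnessed the same triple, then $\mu(y,z,z')\in D'$ would agree with $u$ through coordinate $i$. This contradicts the choice of $y$.

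*Correctness.* Suppose $U$ detects $h_x$ on $A_{\ge\tau}$. We first find a test of weight at least $\tau$ that $x|_U$ fails. If a matching item $e$ lies inside $U$, the test $(e,e)$ suffices.

Otherwise there is a test of weight at least $\tau$ with $x_e\notin R$ and $x_{e'}\in R$. Suppose $z$ agrees with $x$ on $U$ and has $z_e,z_{e'}\in R$. In each position, either $e$ and $e'$ have the same vertex, or both of their vertices lie in $U$. In both cases the identities for $\mu$ show that $\mu(z_e,z_{e'},x_{e'})$ agrees with $x_e$ in that position. Hence $x_e\in R$, a contradiction. So $x|_U\notin D_{e,e'}$.

Once this test has been scanned, it is implied by the kept tests, all of which so far have weight at least $\tau$. Thus $x|_U$ fails one of them. At least one item of that test matches $x$.

*Time.* To decide whether $D\subseteq D_{e,e'}$, try each forbidden assignment to the at most $2d$ relevant coordinates, and check whether it extends to a member of $D$. Fixing a coordinate is a constraint closed under $\mu$. Satisfiability of constraints closed under a fixed Mal'tsev operation on a finite set is decidable in polynomial time [5]. $\square$

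### 4.4 Freezing

Let $d\ge3$. The following procedure takes bases on random vertex sets of decreasing size.

**Algorithm 1** Freeze(table, $s$)

1. Let $A$ contain all items.
2. For $t=1,\dots,16s^2$:
   - Set $p_t=\min\{1,(s/t)^{2/d}\}$.
   - Draw a uniform subset $U_t\subseteq V$ of size $\min\{|V|,\lfloor4p_t|V|\rfloor\}$.
   - Freeze $\operatorname{Basis}(A,U_t)$ and remove it from $A$.
3. Return $A$.

**Lemma 6 (Freezing).** *Algorithm 1 freezes $O(Ls^{2-2/d})$ items. Fix $x$ and $\tau$, and let $M$ be the number of input items of weight at least $\tau$ that match $x$. Then the returned set satisfies*

$$\mathbb E\|h_x\|^2_{A_{\ge\tau}}=O(M^2/s^2).$$

*Proof.* By Lemma 5, the number of frozen items is at most

$$8|\Gamma|^2dL\sum_{t\le16s^2}(s/t)^{2/d}=O(Ls^{2-2/d}),$$

where we used $2/d<1$.

If $M\ge s^2$, the squared norm is at most $M\le M^2/s^2$.

If $M\le s$, note that the first $s$ rounds have $U_t=V$. Each of them freezes a matching item of weight at least $\tau$ as long as one remains. The final norm is therefore zero.

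Now let $s<M<s^2$. Call round $t$ *quiet* if, at its start, a $p_t$-random set detects $h_x$ on $A_{\ge\tau}$ with probability less than $1/2$. If one of the first $16M$ rounds is quiet, Lemma 4 bounds the final squared norm by

$$C_d\,p_{16M}^{-d}=C_d(16M/s)^2.$$

By Markov's inequality, a $p_t$-random set has size at most $|U_t|$ with probability at least $3/4$. On that event it can be coupled to lie inside $U_t$. So in a round that is not quiet, $U_t$ detects $h_x$ with conditional probability at least $1/4$.

Each detection freezes one of the $M$ matching items, so there are at most $M$ detections. The probability that none of the first $16M$ rounds is quiet is therefore at most

$$\Pr[\operatorname{Bin}(16M,1/4)\le M]\le\frac1{3M},$$

by Chebyshev's inequality. The squared norm never exceeds $M$, so this event contributes at most $1/3\le M^2/s^2$ to the expectation. $\square$

**Theorem 7 (Sample size).** *Let $f$ have width at most $d$, where $2\le d\le r$, and let $0<\varepsilon\le1$. Every weighted table has an unbiased $\varepsilon$-sample of $O(L\varepsilon^{-2+2/d})$ items. It can be computed in randomized polynomial time.*

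*Proof.* We first factor a Mal'tsev predicate of arity $d\ge3$. Run Algorithm 1. Index coordinates by pairs $(j,T)$, where $T$ is a partial edge and $j$ ranges over the integers for which some weight lies in $[2^j,2^{j+1})$.

For an unfrozen item with weight in $[2^j,2^{j+1})$, set

$$v_e(j,T)=w_e2^{-j-1-d/2}\quad\text{for }T\subseteq e,$$

and set its other coordinates to zero. Then $\|v_e\|\le1$.

Let $g_j$ attain the minimum defining $\|h_x\|_{A_{\ge2^j}}$, and put $y_x(j,T)=2^{j+1+d/2}g_j(T)$. Then $\langle v_e,y_x\rangle=w_eh_x(e)$.

Let $M_j$ count the matching input items of weight at least $2^j$. Summing a geometric series for each matching item gives $\sum_j2^jM_j\le2F(x)$. By Lemma 6,

$$\mathbb E\|y_x\|^2=O\Big(s^{-2}\sum_j4^jM_j^2\Big)=O\big(F(x)^2/s^2\big).$$

Together with Lemma 3, this shows that every Mal'tsev predicate of arity $d\ge2$ factors with exponent $d$.

Now write $f=\sum_{i=1}^kc_iP_i$ as in the definition of width. We may assume that each $P_i$ reads exactly $d$ positions, since adding an ignored position replaces $R$ by $R\times\Gamma$. The domain is finite and $P_i$ vanishes wherever $f$ does, so $P_i=O(f)$ pointwise.

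Factor each $P_i$ separately, and freeze the union of the frozen sets. Concatenate the vectors as

$$v_e=k^{-1/2}\big(v_e^{(i)}\big)_i,\qquad y_x=k^{1/2}\big(c_iy_x^{(i)}\big)_i.$$

These satisfy (1) for $f$, and Theorem 2 completes the proof. $\square$

### 4.5 Merging and streaming

A sample is itself a table. Samples of disjoint collections of items can therefore be concatenated and reduced again, in the usual merge-and-reduce manner [6].

**Corollary 8 (Merging).** *Under the assumptions of Theorem 7, tables with disjoint items can be merged along a tree with at most $H$ reductions on each path. Each reduced sample has $O(L\varepsilon^{-2+2/d}H^{1-1/d})$ items, and the root is an unbiased $\varepsilon$-sample. In particular, a stream of at most $N$ items, each arriving once with all its labels, can be processed in one pass while storing $O(L\varepsilon^{-2+2/d}\log^2N)$ items between reductions.*

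*Proof.* Use accuracy $\eta=\varepsilon/\sqrt{2H}$ in each reduction. Suppose each of two estimates has second moment at most $\lambda$ times its squared mean. Their means are nonnegative, so Minkowski's inequality gives the same bound for their sum. A reduction multiplies $\lambda$ by at most $1+\eta^2$, and $(1+\eta^2)^H\le1+\varepsilon^2$. For a stream, use a balanced binary tree and keep one pending sample per level. $\square$

## 5 STORAGE AND QUERY COST

A query evaluates $f$ on the stored items and adds their weighted values, in time linear in the sample size. The vectors and bases are needed only during construction.

With unit input weights, every output weight is $2^j$ for some $j=O(\log N)$. The sample therefore occupies

$$O\big(L\varepsilon^{-2+2/d}(\log L+\log\log N)\big)$$

bits.

The error guarantee needs no large-sample approximation. For $\alpha\in(0,1)$ and $\beta=\varepsilon/\sqrt\alpha<1$, Chebyshev's inequality shows that $[\hat F/(1+\beta),\,\hat F/(1-\beta)]$ contains $F$ with probability at least $1-\alpha$.

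## 6 LIMITATIONS OF ALL METHODS

When width and degree agree, Theorem 7 is optimal among weighted samples up to a constant factor. It is also optimal among all data structures, up to the number of bits in one stored item. The proof is in Appendix B.

**Theorem 9 (Lower bounds).** *Let $f$ have degree $d\ge2$ and vanish somewhere. There is an $\varepsilon_0>0$ such that the following hold for $L\ge2r$ and $L^{-d/2}\le\varepsilon\le\varepsilon_0$.*

*(a) For some table with unit weights, every $\varepsilon$-sample has $\Omega(L\varepsilon^{-2+2/d})$ items in expectation.*

*(b) Any randomized data structure that answers each fixed query within a factor $1\pm\varepsilon$ with probability $2/3$ needs $\Omega(L\varepsilon^{-2+2/d})$ bits in the worst case. This holds for tables with unit weights and $O(L\varepsilon^{-3})$ items.*

## 7 QUERY FAMILIES

Let $\Sigma=\{0,1\}$. For $I\subseteq[r]$, write $\chi_I(a)=(-1)^{\sum_{i\in I}a_i}$ and $\mathrm{XOR}_I=(1-\chi_I)/2$. The degree of $f=\sum_I\hat f(I)\chi_I$ is the largest $|I|$ with $\hat f(I)\ne0$.

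**Corollary 10 (Unions, cuts and parities).** *Suppose the zeros of $f$ form a linear subspace of $\mathbb F_2^r$, and $f$ is invariant under translation by that subspace. If $f$ has degree $d\ge2$, then its optimal sample size is $\Theta(L\varepsilon^{-2+2/d})$ in the range of Theorem 9.*

*Proof.* Since $f(0)=0$, we have $f=-2\sum_{I\ne\emptyset}\hat f(I)\,\mathrm{XOR}_I$. By invariance, every parity with a nonzero coefficient vanishes on the subspace. So the width is at most $d$, and Theorems 7 and 9 apply. $\square$

The union, cut and parity rules satisfy these hypotheses. They are, respectively,

$$1-2^{-r}\sum_I\chi_I,\qquad 1-2^{1-r}\sum_{|I|\text{ even}}\chi_I,\qquad \frac{1-\chi_{[r]}}2.$$

Their degrees are $r$, $2\lfloor r/2\rfloor$ and $r$, which proves Table 1. The corollary also covers every rule of degree at least two that vanishes only at the zero tuple. An example is a count of label occurrences with a cap per item.

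A *frequency rule* counts an item unless its number of queried labels lies in a specified set $Z\subseteq\{0,\dots,r\}$. Khanna, Putterman and Sudan [16] identified periodicity of $Z$ as the condition for near-linear sparsifiers. Our results show that every periodic rule also beats the $\varepsilon^{-2}$ rate.

**Theorem 11 (Frequency rules).** *Let $r\ge2$, and let $Z$ be a nonempty proper subset of $\{0,\dots,r\}$.*

*(a) If $Z$ is the intersection of $\{0,\dots,r\}$ with a residue class, then $O(L\varepsilon^{-2+2/r})$ items suffice. This is optimal in the range of Theorem 9 whenever $\sum_{j\in Z}(-1)^j\binom rj\ne0$.*

*(b) Otherwise, a data structure as in Theorem 9(b) needs $\Omega(L^2)$ bits, for every $\varepsilon<1$.*

The proof is in Appendix B.

## 8 DISCUSSION

For tables with bounded overlap, the cost of supporting union queries is $\Theta(\varepsilon^{-2+2/r})$ sampled items per label. The $1/\varepsilon$ rate known for graph cuts is the first member of this family of exponents. Random label sets and algebraic bases replace graph decompositions in the proof, which is why it also applies to codes and other Mal'tsev rules.

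The results are theoretical. Our constants grow doubly exponentially with $r$, and we have not run experiments. Unlike Count-HLL, the sample grows with $L$, which Theorem 9 shows is necessary for relative error. It also requires merged tables to have disjoint items.

We do not determine the exponent for rules whose width exceeds their degree. Nor do we know whether every predicate with near-linear sparsifiers admits a polynomial saving in $\varepsilon$.

## A TABLE OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $N,\ L,\ r$ | Numbers of items, labels, and labels per item |
| $f,\ x,\ F(x)$ | Rule, query, and answer |
| $\Gamma,\ \mu,\ R$ | Mal'tsev domain, operation, and relation |
| $V,\ U$ | Position–label pairs, and a subset of them |
| $h_x$ | Indicator of the edges matching $x$ |
| $\lVert h\rVert_A$ | Least coefficient norm of a formula for $h$ on $A$ |
| $v_e,\ y_x$ | Item and query vectors |
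| $s$ | Inverse accuracy of one step |

## B PROOFS

We use the lower bound for the Index problem [18]: a message from which any requested bit of an $n$-bit string can be recovered with probability $2/3$ must have $\Omega(n)$ bits, even with shared randomness.

**Proof of Theorem 9.** Fix $z$ with $f(z)=0$. For $I\subseteq[r]$, put

$$\Delta_I(a)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(a_J,z_{[r]\setminus J}).$$

Then $f=\sum_I\Delta_I$, and $\Delta_I$ reads only the positions in $I$. Since $f$ has degree $d$, the terms with $|I|>d$ vanish, while some term with $|I|=d$ does not. Fix such an $I$ and an $a$ with $\gamma=\Delta_I(a)\ne0$.

Set $\varepsilon_0=|\gamma|2^{-d-1}$. Let $K$ be the largest power of two with

$$K\le L/(2r),\qquad 2^{d+1}\varepsilon K^{d/2}\le|\gamma|. \tag{4}$$

In the stated range, $K=\Theta(\varepsilon^{-2/d})$.

A *block* has $K$ labels of its own for each position in $I$, and one label for each other position. It supports $K^d$ tuples. Form $2\lfloor L/(2rK)\rfloor$ blocks with disjoint labels.

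For each $i\in I$, choose a row $\psi_i$ of a $K\times K$ Hadamard matrix, and put $\psi=\bigotimes_{i\in I}\psi_i$. These are $K^d$ orthogonal sign vectors, indexed by the tuples of a block.

Given a block, a vector $\psi$ and signs $\sigma\in\{\pm1\}^I$, define a query $x^\sigma$ as follows. A label $\ell$ of this block in position $i\in I$ receives $a_i$ if $\psi_i(\ell)=\sigma_i$. Every other label, in any block, receives the value of $z$ at its position. Items in other blocks then contribute zero.

For a tuple $e$ of the chosen block, let $J=\{i\in I:\sigma_i=\psi_i(e_i)\}$. Then $\prod_i\sigma_i=(-1)^{d-|J|}\psi(e)$, and $J$ runs over all subsets of $I$ as $\sigma$ varies. So if $w$ is the vector of total tuple weights in the block,

$$\sum_\sigma\Big(\prod_{i\in I}\sigma_i\Big)F(x^\sigma)=\gamma\langle w,\psi\rangle. \tag{5}$$

*(a)* Put one item of weight one on every tuple. Let $w'$ be the weights that an $\varepsilon$-sample gives to one block. Identity (5) holds for both $w$ and $w'$, and each $F(x^\sigma)$ is at most $K^d$. Minkowski's inequality and (4) give

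$$\mathbb E\langle w'-w,\psi\rangle^2\le\big(2^d\varepsilon K^d/|\gamma|\big)^2\le K^d/4.$$

Averaging over $\psi$ and applying Parseval's identity yields $\mathbb E\|w'-w\|^2\le K^d/4$. Each discarded item contributes one to this squared norm. In expectation, the sample therefore keeps at least three quarters of each block. This is $\Omega(LK^{d-1})=\Omega(L\varepsilon^{-2+2/d})$ items in total.

*(b)* Pair up the blocks. To encode signs $b_\psi$ in one pair, form the integer vector $u=\sum_\psi b_\psi\psi$. It satisfies $\langle u,\psi\rangle=K^db_\psi$ and $\|u\|_1\le K^{3d/2}$. Use its positive part as the item multiplicities in the first block, and its negative part in the second.

Subtracting the two instances of (5) expresses $\gamma K^db_\psi$ through $2^{d+1}$ queries. If all of them have relative error at most $\varepsilon$, the total error is at most

$$2^d\varepsilon\|u\|_1\le|\gamma|K^d/2,$$

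so $b_\psi$ is recovered. Taking medians over a constant number of independent copies of the data structure makes all these queries accurate with probability $2/3$.

The table encodes $\Omega(LK^{d-1})$ signs and has $O(L\varepsilon^{-3})$ items. The Index bound completes the proof. $\square$

**Proof of Theorem 11.** *(a)* Let the class be $c\bmod q$. Since $Z$ is proper, $q\ge2$. Take $\Gamma=\mathbb Z_q$ and the coset $R=\{a:\sum_ia_i=c\}$. The rule is then Mal'tsev, and Theorem 7 applies. The stated alternating sum equals $-2^r\hat f([r])$. When it is nonzero, the degree is $r$ and Theorem 9 applies.

*(b)* A single point is a residue class modulo $r+1$, so $|Z|\ge2$. Let $q$ be the smallest gap in $Z$, attained by $u,u+q\in Z$.

Suppose $Z$ were closed under steps of $\pm q$ within $\{0,\dots,r\}$. It would then contain the whole class of $u$ in that range. By minimality of $q$ it would contain nothing else, contrary to our assumption. So there is a $v\in\{0,\dots,r-q\}$ such that exactly one of $v$ and $v+q$ lies in $Z$.

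Split the positions into groups of sizes $q$ and $r-q$. Give the first group two patterns, with $0$ and $q$ ones. Give the second group two patterns, with $u$ and $v$ ones. Exactly one of the four combinations is counted.

Create $\lfloor L/r\rfloor$ label tuples for each group, all with disjoint labels. Encode a bit for each pair $(i,j)$ by including or omitting the item that joins tuple $i$ of the first group to tuple $j$ of the second. To read this bit, assign the patterns of the counted combination to these two tuples, and the alternative patterns to all other tuples. The answer is exactly the encoded bit, and any relative error below one reveals it. The Index bound gives $\Omega(L^2)$ bits. $\square$
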